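# On a counterexample and a sharp uniqueness condition for quadratic programming-based linear regression from quantized measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complete input condition of Zhang and Wang (2012) was claimed to make the quadratic programming (QP)-based estimate from quantized data unique. This report shows that the claim is false, and gives a short proof of a corrected statement. The estimate is unique if no admissible parameter fits strictly inside all the observed quantization cells, and if the regressors, together with the coordinate vectors of any bounded parameters, are in general position. For quantizers with at least three levels, general position cannot be weakened if this statement is to hold for all outputs and all values of the bounds.

## 1 Introduction

A quantized measurement reveals only an interval containing the output of a system. The QP-based method of [5] estimates a linear regression from such data by least squares, treating the unquantized outputs as extra unknowns confined to their intervals. The main result of the report [10], its Proposition 1, asserts that this problem has a single solution under a *complete input condition*.

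**That assertion is false, so no proof of it at full strength, simpler or otherwise, can be given.** The following results are proved instead.

- There is a counterexample with two parameters and four samples, valid for both rounded and binary data.
- The assertion becomes true, with or without parameter bounds, when its third hypothesis is strengthened to a general position condition. The proof takes one midpoint and makes one interpolation. It needs no elimination of variables, QR decomposition, multipliers or case analysis.
- For quantizers with at least three levels, this condition is sharp, in the sense of Proposition 3.
- The assertion holds as originally stated for one parameter, for $n$ unbounded parameters and $n+1$ samples, and for almost every input of a finite impulse response (FIR) model.

The QP problem amounts to solving linear inequalities in the least squares sense, a subject studied in [4][1][2] and, with bounds on the variables, in [6]. Uniqueness of the optimal residual is a standard fact in that subject. The general position condition is Haar's condition from uniform approximation [3], and examining the constraints active at the midpoint of two solutions is a classical argument of that theory. The passage from a unique fit to a unique solution under general position, and then to almost sure uniqueness, is also familiar from the lasso [8]. None of these ideas is claimed as new. The journal article [9] also develops complete input conditions. Only its abstract was available to the present writer, and the counterexamples below concern the statement in [10].

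Section 2 recalls the QP problem, Section 3 states the results, and Section 4 proves them.

## 2 The QP-based method

The model is

$$z(t)=\phi^T(t)\theta+e(t),\qquad y(t)=q(z(t)),\qquad t=1,\dots,N,$$

with known regressors $\phi(t)\in\mathbb R^n$, $n\ge1$, and noise $e(t)$. The quantizer $q$ has a locally finite set of thresholds, which divide $\mathbb R$ into cells. The observation $y(t)$ identifies the cell $\alpha(y(t))\le z(t)<\beta(y(t))$. The ends of a cell satisfy $\alpha<\beta$ and may be infinite.

Let $\Phi\in\mathbb R^{N\times n}$ have rows $\phi^T(t)$, and let $Z$, $Z_L$, $Z_U$ have entries $z(t)$, $\alpha(y(t))$, $\beta(y(t))$. Inequalities between vectors are componentwise. The QP problem, numbered (5) in [10], is

$$\min_{X=(\theta,Z)}\ \|Z-\Phi\theta\|^2\qquad\text{s.t.}\quad \theta\in\Theta,\quad Z_L\le Z\le Z_U. \tag{1}$$

Here $\Theta=\{\theta:\theta_L\le\theta\le\theta_U\}$ is a nonempty box whose bounds may be infinite. Let $B$ be the set of indices $j$ for which $\theta_j$ has at least one finite bound, so that $B=\emptyset$ means $\Theta=\mathbb R^n$. The vector $Z-\Phi\theta$ is called the *residual* of $X$.

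When $\Phi$ has full column rank, write $\Phi=Q_0R_0$, with $R_0\in\mathbb R^{n\times n}$ nonsingular and $[Q_0\ Q_1]$ orthogonal. The complete input condition of [10] has three parts:

- **(C1)** $\operatorname{rank}\Phi=n$;
- **(C2)** at most one $Z$ satisfies both $Z_L\le Z<Z_U$ and $Q_1^TZ=0$;
- **(C3)** neither $Q_0$ nor $Q_1$ has a zero row.

These conditions do not depend on the choice of $Q_0,Q_1$. Indeed, the columns of $Q_1$ span $\ker\Phi^T$, so $Q_1^TZ=0$ means that $Z$ is in the range of $\Phi$. Likewise, (C3) means that *every regressor is nonzero and has a nonzero coefficient in some linear relation among the regressors*. Conditions (C1) and (C2) force $N>n$.

## 3 The general position condition

**Proposition 1** *Conditions (C1)–(C3) do not imply uniqueness. For $n=2$, $N=4$ and $B=\emptyset$, there are FIR data satisfying them for which (1) has infinitely many solutions. The quantizer may be either rounding or binary.*

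To correct the condition, let $A$ be the matrix obtained by appending to $\Phi$ the rows $e_j^T$, $j\in B$, where $e_j$ is the $j$-th standard basis vector of $\mathbb R^n$. Without parameter bounds, $A=\Phi$.

**Definition 1** *The matrix $A$ is in* general position *if it has at least $n$ rows and any $n$ of its rows are linearly independent. A* strict fit *is a vector $\theta\in\Theta$ such that $Z_L<\Phi\theta<Z_U$.*

**Proposition 2** *If $A$ is in general position and there is no strict fit, then (1) has exactly one solution. In particular, this is so if (C1) and (C2) hold and $A$ is in general position.*

Unless $\Theta$ is a single point, the absence of a strict fit is necessary for uniqueness: every $\theta'\in\Theta$ close to a strict fit gives a solution $(\theta',\Phi\theta')$ with zero residual. General position is necessary in the following sense.

**Proposition 3** *Fix $\Phi$ of rank $n$, a set $B$, and a quantizer with at least two thresholds. If $A$ is not in general position, then there are outputs $y(t)$ and bounds on $\theta_j$, $j\in B$, for which the minimum of (1) is positive and is reached at infinitely many points. These data have no strict fit and, if $B=\emptyset$, they satisfy (C2).*

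Thus, for such a quantizer and without parameter bounds, the full column rank matrices for which (C2) always guarantees uniqueness are exactly those in general position.

The last result describes what remains of the original assertion.

**Proposition 4** *Let $N>n$. Conditions (C1)–(C3) imply that (1) has exactly one solution in each of the following cases:*

1. *$n=1$;*
2. *$N=n+1$ and $B=\emptyset$;*
3. *$\phi(t)=[u(t),\dots,u(t-n+1)]^T$, and the input $u\in\mathbb R^{N+n-1}$ lies outside a Lebesgue null set that depends only on $N$ and $n$.*

*The dimensions in cases 1 and 2 cannot be extended. For every $n\ge2$, there are counterexamples without parameter bounds for every $N\ge n+2$, and with parameter bounds for every $N\ge n+1$.*

## 4 Proofs related to the two conditions

The counterexample is given first, then the uniqueness proof, which is independent of the other subsections. Sharpness and the original condition are treated last.

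### 4.1 A counterexample

**Proof of Proposition 1.** Take $\phi(t)=[u(t),u(t-1)]^T$ with $(u(0),\dots,u(4))=(0,1,0,2,0)$. With $I$ the $2\times2$ identity matrix,

$$\Phi=\begin{bmatrix}I\\2I\end{bmatrix},\qquad Q_0=\frac1{\sqrt5}\begin{bmatrix}I\\2I\end{bmatrix},\qquad Q_1=\frac1{\sqrt5}\begin{bmatrix}2I\\-I\end{bmatrix},$$

so (C1) and (C3) hold. Let $q$ be either rounding to the nearest integer or the binary quantizer with threshold $1/2$, and let $y=(1,0,0,0)$. Every feasible $Z$ has $z(1)\ge1/2$ and $z(3)\le1/2$, hence

$$2z(1)-z(3)\ge\tfrac12. \tag{2}$$

The left side is the first entry of $\sqrt5\,Q_1^TZ$. Therefore no feasible $Z$ has $Q_1^TZ=0$, and (C2) holds. Moreover, every feasible point satisfies

$$\|Z-\Phi\theta\|^2\ \ge\ \|Q_1^T(Z-\Phi\theta)\|^2=\|Q_1^TZ\|^2\ \ge\ \tfrac1{20}.$$

For each $|s|\le1/4$, the point

$$\theta=\left[\tfrac3{10},\ s\right]^T,\qquad Z=\left[\tfrac12,\ s,\ \tfrac12,\ 2s\right]^T$$

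is feasible. Its residual is $[\tfrac15,0,-\tfrac1{10},0]^T$, of squared norm $1/20$. All these points are therefore solutions. ∎

Imposing the strict constraint $Z<Z_U$ does not rescue the assertion. Inequality (2) then becomes strict, and the infimum $1/20$ is not reached at all.

The example locates an error in case (3) of the proof in [10, Section 4.4]. It is argued there that a line lying in the optimal level set and passing through a relative interior point of a face of the box must be parallel to that face. This can fail for faces of codimension two or more. Here the optimal $Z$ lie in the face $z(1)=z(3)=1/2$. The line through any of them with direction $[1,0,2,0]^T$ stays in the level set, yet meets the box at that point only.

### 4.2 Uniqueness under general position

At a feasible point, call the row $\phi^T(t)$ of $A$ *active* if $z(t)$ equals one of its bounds. Likewise, call the row $e_j^T$ *active* if $\theta_j$ equals one of its bounds.

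**Proof of Proposition 2.** A linear image of a polyhedron is a polyhedron [7, Theorem 19.3]. The feasible residuals thus form a nonempty closed convex set, which has a unique element $r$ of least norm. So solutions exist, and they all have residual $r$.

Suppose that $(\theta^\dagger,Z^\dagger)$ and $(\theta^\ddagger,Z^\ddagger)$ are distinct solutions, and put $d=\theta^\dagger-\theta^\ddagger$. Then $Z^\dagger-Z^\ddagger=\Phi d$, so $d\neq0$. Let $(\theta,Z)$ be their midpoint. A coordinate of the midpoint can equal a bound only if the two solutions agree in that coordinate. Hence every row active at $(\theta,Z)$ is orthogonal to $d$. By general position, there are fewer than $n$ such rows, and they are linearly independent.

Fix any $W$ with $Z_L<W<Z_U$. By independence, there is $\eta\in\mathbb R^n$ with $\phi^T(t)\eta=W_t$ for each active $\phi^T(t)$, and $\eta_j=\theta_j$ for each active $e_j^T$. For small $\varepsilon\in(0,1)$, put

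$$(\theta_\varepsilon,Z_\varepsilon)=(1-\varepsilon)(\theta,Z)+\varepsilon(\eta,\Phi\eta).$$

Each $z(t)$ at a bound moves strictly inside its cell, each $\theta_j$ at a bound stays fixed, and all other coordinates remain strictly between their bounds. Thus $\theta_\varepsilon\in\Theta$ and $Z_L<Z_\varepsilon<Z_U$. This feasible point has residual $(1-\varepsilon)r$, so minimality forces $r=0$. Then $Z_\varepsilon=\Phi\theta_\varepsilon$, and $\theta_\varepsilon$ is a strict fit, a contradiction.

Finally, (C1) and (C2) exclude a strict fit, since $\Phi$ would map a small ball around it to infinitely many $Z$ of the kind counted in (C2). ∎

### 4.3 Sharpness of the general position condition

**Proof of Proposition 3.** Among $n$ dependent rows of $A$, take a minimal dependent family, consisting of $\phi^T(t)$ for $t\in S$ and $e_j^T$ for $j\in J\subseteq B$. The set $S$ is nonempty because the $e_j$ are independent. The family has rank less than $n$, so some $d\ne0$ is orthogonal to all its members. By minimality, its linear relation has no zero coefficient. This gives $c\in\mathbb R^N$ with support $S$ such that $\Phi^Tc$ has support $J$.

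We first find $\theta^*$ and $s\ne0$ such that the entries of $Z^*=\Phi\theta^*+sc$ indexed by $S$ are all thresholds. A subscript $S$ denotes restriction to the rows in $S$.

- If $J\neq\emptyset$, the rows of $\Phi_S$ are independent. Take $s=1$ and solve for $\theta^*$.
- If $J=\emptyset$, the range of $\Phi_S$ is the hyperplane orthogonal to $c_S$. Choose a vector $w\in\mathbb R^S$ of thresholds with $c_S^Tw\ne0$. This is possible because a zero product becomes nonzero when one entry is replaced by another threshold. For $s=c_S^Tw/\|c_S\|^2$, the vector $w-sc_S$ lies in the hyperplane, and so has the form $\Phi_S\theta^*$.

Put $r=sc$ and $g=-\Phi^Tr$, and choose the data as follows.

- For $t\in S$, take the cell with lower end $z^*(t)$ if $r_t>0$, and the cell with upper end $z^*(t)$ if $r_t<0$.
- For $t\notin S$, take a cell whose closure contains $z^*(t)+\rho\,\phi^T(t)d$ for all small $\rho\ge0$.
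- For $j\in B$, confine $\theta_j-\theta_j^*$ to $[0,1]$, $[-1,0]$ or $[-1,1]$, according as $g_j$ is positive, negative or zero.

For all small $\rho\ge0$, the point $(\theta^*+\rho d,\ Z^*+\rho\Phi d)$ is feasible, since its coordinates indexed by $S$ and $J$ do not depend on $\rho$. Its residual is $r\neq0$. By the choice of signs, every feasible point satisfies

$$r^T(Z-\Phi\theta)=r^TZ+g^T\theta\ \ge\ r^TZ^*+g^T\theta^*=\|r\|^2.$$

The Cauchy–Schwarz inequality gives $\|Z-\Phi\theta\|\ge\|r\|$, so all the points just constructed are solutions.

The minimum is positive, which excludes a strict fit. If $B=\emptyset$, it also shows that no feasible $Z$ lies in the range of $\Phi$, so (C2) holds. ∎

### 4.4 Back to the complete input condition

**Proof of Proposition 4.** By Proposition 2, it suffices in each of the three cases to show that $A$ is in general position.

In case 1, the rows of $A$ are scalars, and they are nonzero by (C3).

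In case 2, $Q_1$ is a single column spanning $\ker\Phi^T$, and by (C3) it has no zero entry. Every nontrivial relation among the rows of $A=\Phi$ thus involves all $n+1$ of them.

In case 3, each $n\times n$ minor of $A$ is, up to sign, either $1$ or a minor of $\Phi$. Consider the minor of $\Phi$ with rows $t_1<\dots<t_k$ and columns $j_1<\dots<j_k$. The sample $u(t_k-j_1+1)$ occurs in exactly one of its entries, so its coefficient is, up to sign, a minor of order $k-1$. By induction, starting from the empty minor $1$, every minor is a nonzero polynomial in $u$. The union of the zero sets of these finitely many polynomials is the required null set.

For the counterexamples, let $n\ge2$, and take

$$\phi(t)=e_t\quad(t\le n),\qquad \phi(t)=e_1+\dots+e_n\quad(n<t\le N).$$

Condition (C1) is clear. Condition (C3) holds because the regressors are nonzero and each occurs in one of the relations $\phi(1)+\dots+\phi(n)-\phi(t)=0$, $t>n$. If $N\ge n+2$, two rows coincide, and Proposition 3 gives a counterexample with $B=\emptyset$.

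Now let $N\ge n+1$ and $\Theta=[-1,0]\times[-1,1]^{n-1}$. Use the rounding quantizer, with $y(1)=n$ and $y(t)=0$ for $t\ge2$. Every feasible $Z$ satisfies

$$z(1)+\dots+z(n)-z(n+1)\ge\frac{n-1}2>0,$$

whereas the left side vanishes on the range of $\Phi$. Hence (C2) holds. Since $z(1)-\theta_1\ge n-\frac12$, the criterion is at least $(n-\frac12)^2$. For every $|s|\le\frac12$, this value is reached at

$$\theta=se_2,\qquad z(1)=n-\tfrac12,\qquad z(t)=\phi^T(t)\theta\quad(t\ge2).$$

The solution is therefore not unique. ∎

For $N=n+1$, case 2 shows that this last problem has a unique solution once the bounds on $\theta$ are removed. Adding parameter bounds can thus destroy uniqueness, contrary to the final step of [10, Section 4.5]. This is why the rows $e_j^T$ are included in $A$.
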